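# Semidefinite bounds for the stability number: forbidden induced subgraphs and dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite hierarchies of Lovász and Schrijver and of Lasserre reach the stable set polytope of an $n$-node graph $G$ at level $\alpha(G)$. We determine for which graphs $H$ Lasserre's hierarchy succeeds much earlier on all graphs with no induced copy of $H$. Some fixed level is exact on this class if and only if $H$ is an induced subgraph of a four-node path plus isolated nodes. In particular, no fixed level is exact on $2K_2$-free graphs, although they have only $O(n^2)$ maximal stable sets. If every component of $H$ is a path or a subdivided claw, then level $O_H(\epsilon^{-2}\log^3 n)$ approximates the polytope within a factor $1+\epsilon$. For every other $H$, a constant gap can survive linearly many levels. We also show that both hierarchies approximately simulate dynamic programming on each individual graph: if a $(\max,+)$-circuit with $M$ gates computes the weighted stability number of $G$, then level $O(\epsilon^{-2}\log M\log^3 n)$ gives a factor $1+\epsilon$. The same holds, with a constant in place of $\log M$, when $G$ excludes a fixed induced minor.

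**Keywords** Stable set polytope · Semidefinite programming · Sum of squares · Forbidden induced subgraph · Tropical circuit

**Mathematics Subject Classification** 05C69 · 90C22 · 90C27

## 1 Introduction

Semidefinite programming solves the maximum weight stable set problem on perfect graphs [15]. For other graphs one can turn to a hierarchy of relaxations, whose level $r$ is a semidefinite program of size $n^{O(r)}$. The hierarchies of Lovász and Schrijver [24] and of Lasserre [21] are exact at level $\alpha(G)$. Gvozdenović and Laurent [16] showed that Lasserre's hierarchy dominates the copositive hierarchy of de Klerk and Pasechnik [18], and that the latter is exact at level $\alpha(G)-1$ when $\alpha(G)\le 8$. Baek and Vargas [4] have removed this restriction.

At level $\alpha(G)$, however, one may as well list all stable sets. The practical question is when far fewer levels suffice. A fixed level is exact on graphs of bounded treewidth [6], and a level independent of $n$ gives a factor $1+\epsilon$ on graphs excluding a fixed minor [25] and on line graphs [30]. On general graphs linearly many levels can be necessary [3,14,29].

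Much more is known about combinatorial algorithms. The problem is NP-hard on $H$-free graphs unless every component of $H$ is a path or a subdivided claw [1]. In the remaining cases it has a quasi-polynomial approximation scheme [9] and even a quasi-polynomial exact algorithm [12]. Bonnet and Chang [7] recently gave a quasi-polynomial approximation scheme for graphs excluding an induced minor (see also [23]). These algorithms construct decompositions of the input graph, whereas a relaxation is written down from the edge list alone.

We classify the graphs $H$ according to the behaviour of Lasserre's hierarchy on $H$-free graphs, both for exactness at a fixed level and for approximation at polylogarithmic levels. The two answers differ. For approximation, the hierarchy succeeds on every class not covered by the hardness result of [1]. For exactness, it succeeds only when fixing a bounded number of nodes always leaves a $P_4$-free graph. The new obstruction is the class of $2K_2$-free graphs, on which the problem is solved by listing the $O(n^2)$ maximal stable sets [11]. We also bound the level needed for approximation on any given graph in terms of the smallest $(\max,+)$-circuit for that graph.

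The upper bounds use the Motzkin–Straus form $\mu^T(I+A_G)\mu$ [27], evaluated at a probability vector $\mu$ derived from a worst solution of the relaxation. If this value is large, conditioning on a node makes progress. The inequality behind this step is the one used in [16, Lemma 13], and conditioning against a potential function is familiar from [5]. If the value is small, the graph decomposes after deleting a set of small measure. Combinatorial forms of this alternative are used in [9,20]. The lower bound for $2K_2$-free graphs comes from a branched cover of a complete hypergraph whose covering group is a $p$-group.

Section 2 contains the definitions and the main results. Section 3 treats exactness. In Sect. 4 we prove a general convergence theorem, which is applied in Sect. 5. Section 6 discusses the copositive hierarchy and some open questions.

**Some notation** We let $G=(V,E)$ be a graph with $n\ge2$ nodes and adjacency matrix $A_G$. As in [16], $S^\perp$ consists of $S$ and its neighbours, and $i^\perp=\{i\}^\perp$. Two node sets are *anticomplete* if they are disjoint and no edge joins them. For $w\in\mathbb R_+^V$ and $U\subseteq V$, we write $w(U)=\sum_{i\in U}w_i$, and $\alpha_w(U)$ is the maximum weight of a stable subset of $U$. The stable set polytope is $\mathrm{STAB}(G)$.

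A graph is *$H$-free* if it has no induced copy of $H$. An *induced minor* is obtained by deleting nodes and contracting edges. The path on $t$ nodes is $P_t$, and $+$ denotes disjoint union. The tree $S_{t,t,t}$ consists of three paths of length $t$ with a common end. A *tripod forest* is a graph whose components are paths or subdivisions of the claw $K_{1,3}$.

## 2 Semidefinite relaxations of the stable set polytope

### 2.1 The two hierarchies

Let $R_G$ be the quotient of $\mathbb R[x_i:i\in V]$ by the relations $x_i^2=x_i$ ($i\in V$) and $x_ix_j=0$ ($ij\in E$). The monomials $x^T=\prod_{i\in T}x_i$ with $T$ stable form a basis. A linear functional $L$ on $R_G$ has *order $r$* if $L(q^2)\ge0$ whenever $\deg q\le r$. For $r\ge1$, Lasserre's relaxation and bound are
$$\mathrm{LAS}_r(G):=\{(L(x_i))_{i\in V}\mid L\text{ has order }r,\ L(1)=1\},\qquad \mathrm{las}_r(G):=\max_{y\in \mathrm{LAS}_r(G)}\sum_i y_i .$$
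If $L$ has order $r+d$ and $\sigma$ is a sum of squares of polynomials of degree at most $d$, then $q\mapsto L(\sigma q)$ has order $r$. A functional of order $r\geq 1$ with $L(1)=0$ vanishes on affine functions. A linear form with nonnegative coefficients is a sum of squares in $R_G$.

The Lovász–Schrijver hierarchy starts with $N_+^0(G)=\{y\in[0,1]^V\mid y_i+y_j\le1\ (ij\in E)\}$. A vector $y$ lies in $N_+^{r+1}(G)$ if some matrix $Y\succeq yy^T$ with diagonal $y$ has columns $Y_i$ satisfying $Y_i\in y_iN_+^r(G)$ and $y-Y_i\in(1-y_i)N_+^r(G)$. One has $\mathrm{LAS}_{r+1}(G)\subseteq N_+^r(G)$ [22].

Let $\mathcal K_r$ denote either $\mathrm{LAS}_r(G)$ or $N_+^r(G)$, for $r\ge1$. These compact sets decrease with $r$ and lie between $\mathrm{STAB}(G)$ and $[0,1]^V$. Restricting a point of $\mathcal K_r$ to an induced subgraph gives a point of the corresponding relaxation. If $G$ is perfect, then $\mathcal K_1=\mathrm{STAB}(G)$ [15,24].

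For $y\in\mathcal K_{r+1}$ and $y_i>0$, set $y^{(i)}:=Y_i/y_i$, where $Y=(L(x_ix_j))$ in Lasserre's case. Then $y^{(i)}\in\mathcal K_r$, it equals $1$ at $i$, and it vanishes at the neighbours of $i$. Since $Y\succeq yy^T$,
$$(u^Ty)^2\le\sum_{i:\,y_i>0}u_iy_i\;u^Ty^{(i)}\qquad(u\in\mathbb R^V).\tag{1}$$

We measure a relaxation $\mathcal K$ by its *integrality ratio*
$$\rho(\mathcal K):=\max\{w^Ty\mid y\in\mathcal K,\ w\ge0,\ \alpha_w(V)=1\}.$$
This is the least $\rho$ with $\mathcal K\subseteq\rho\,\mathrm{STAB}(G)$.

### 2.2 Tropical circuits

A *tropical circuit for $G$* has inputs $w_i$ ($i\in V$) and $0$, has gates $\max$ and $+$ of fan-in two, and outputs $\alpha_w(V)$ for every $w\ge0$. Its *size* is its number of gates. This is the usual model of pure dynamic programming. It covers branching, enumeration of maximal stable sets, and dynamic programming over tree decompositions or potential maximal cliques; see Korhonen [19].

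### 2.3 Extended strip decompositions

We use the following notion of Chudnovsky and Seymour, in the form given in [8]. An *extended strip decomposition* of $G[W]$ consists of a simple graph $D$ and a partition of $W$ into possibly empty parts $\eta(a),\eta(ab),\eta(abc)$, indexed by the nodes, edges and triangles of $D$. Each edge $e=ab$ also has two subsets $\eta(e,a),\eta(e,b)\subseteq\eta(e)$. The requirements are:

- If $e\ne e'$ are edges at $a$, then all nodes of $\eta(e,a)$ are adjacent to all nodes of $\eta(e',a)$.
- Every other edge of $G[W]$ lies inside one part, or joins some $\eta(e,a)$ to $\eta(a)$, or joins some $\eta(ab,a)\cap\eta(ab,b)$ to $\eta(abc)$.

The *particles* are the sets $P_a=\eta(a)$ and $P_{abc}=\eta(abc)$ and, for each edge $e=ab$, the sets
$$P_e^\emptyset=\eta(e)\setminus(\eta(e,a)\cup\eta(e,b)),\qquad P_e^a=\eta(a)\cup(\eta(e)\setminus\eta(e,b)),$$
$$P_e^b=\eta(b)\cup(\eta(e)\setminus\eta(e,a)),\qquad P_e^{ab}=\eta(a)\cup\eta(b)\cup\eta(e)\cup\bigcup_c\eta(abc).$$
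Particles with different indices are regarded as different.

For a probability vector $\mu$ on $V$, set
$$\beta(\mu):=\mu^T(I+A_G)\mu=\sum_i\mu_i\,\mu(i^\perp).$$

**Definition 1** Let $C\ge1$. The graph $G$ is *$C$-separable* if, for every probability vector $\mu$, there is $X\subseteq V$ with $\mu(X)\le C\sqrt{\beta(\mu)}$ such that all components of $G\setminus X$ have measure at most $3/4$. It is *$C$-decomposable* if, instead, $G\setminus X$ has an extended strip decomposition whose particles have measure at most $3/4$.

### 2.4 The main results

Below, $0<\epsilon\le1$ and $c_0$ is a sufficiently large absolute constant.

**Theorem 1** *For a graph $H$, the following are equivalent.*

(i) *$H$ is an induced subgraph of $P_4+sK_1$ for some $s\ge0$.*

(ii) *For some $r$, $N_+^r(G)=\mathrm{STAB}(G)$ for all $H$-free graphs $G$.*

(iii) *For some $r$, $\mathrm{LAS}_r(G)=\mathrm{STAB}(G)$ for all $H$-free graphs $G$.*

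(iv) *For some $r$, $\mathrm{las}_r(G)=\alpha(G)$ for all $H$-free graphs $G$.*

*Moreover, for every $r\ge1$ there is a $2K_2$-free graph $G_r$ with $\mathrm{las}_r(G_r)>\alpha(G_r)=2r$.*

**Theorem 2** *Let $\mathcal H$ be a set of graphs with at most $h$ nodes each, and let $\mathcal G$ be the class of graphs that are $H$-free for all $H\in\mathcal H$.*

(i) *If $\mathcal H$ contains a tripod forest, then $\rho(\mathrm{LAS}_r(G))\le1+\epsilon$ for all $G\in\mathcal G$ and $r\ge c_0h^2\epsilon^{-2}\log^3n$.*

(ii) *Otherwise there are $c_h>0$ and arbitrarily large $G\in\mathcal G$ with $\mathrm{las}_r(G)\ge(1+c_h)\alpha(G)$ for all $r\le c_hn$.*

**Theorem 3** *Both $N_+^r(G)$ and $\mathrm{LAS}_r(G)$ have integrality ratio at most $1+\epsilon$ in each of the following cases.*

(i) *$G$ has a tropical circuit of size $M$, and $r\ge c_0\,\epsilon^{-2}\log(2M)\log^3n$.*

(ii) *$G$ has no induced minor $H$, and $r\ge c_H\,\epsilon^{-2}\log^3n$, where $c_H$ depends only on $H$.*

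Case (ii) includes $P_t$-free graphs and intersection graphs of curves in the plane. The upper bounds in Theorems 2 and 3 all come from the next result.

**Theorem 4** *Let $r\ge c_1C^2\epsilon^{-2}\log^3n$, where $c_1$ is a suitable absolute constant. If $G$ is $C$-decomposable, then $\rho(\mathrm{LAS}_r(G))\le1+\epsilon$. If $G$ is $C$-separable, then this bound holds for both hierarchies.*

In the generality of these theorems, the level has to grow with $n$.

**Corollary 1** *For every $r$ there are $c_r>0$ and arbitrarily large $P_5$-free graphs $G$, with tropical circuits of size at most $n/c_r$, such that $\mathrm{las}_r(G)\ge n^{c_r}\alpha(G)$.*

## 3 Proof of Theorem 1

The complement of $G_r$ will be an intersection graph of cosets with no induced 4-cycle. Groups with this kind of coset structure were constructed by Januszkiewicz and Świątkowski [17] and Otto [28], and $p$-group versions appear in [2]. We give a direct proof of what we need. It uses a linear analogue of Otto's chains of amalgamated cosets.

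### 3.1 A $p$-group without short cycles of cosets

Fix a prime $p$ and a finite set $\Omega$. For a group $K$, let $\Phi(K)$ be the subgroup generated by all commutators and $p$-th powers, and let $\Phi^j$ be the $j$-th iterate. If $K$ is finitely generated, then $K/\Phi^j(K)$ is a finite $p$-group.

For $B\subseteq\Omega$, let $F_B$ be the free group on $B$. Define $\Gamma$ as the quotient of $F_\Omega$ by the relations
$$\Phi^{2|B|}(F_B)=1\qquad(B\subseteq\Omega).\tag{2}$$
Then $\Gamma$ is a finite $p$-group. Let $\Gamma_B$ be its subgroup generated by $B$. Erasing the letters outside $B$ respects (2), and so defines a retraction $\Gamma\to\Gamma_B$. It follows that $\Gamma_B\cap\Gamma_{B'}=\Gamma_{B\cap B'}$. A *cell* is a left coset of some $\Gamma_B$. Thus a nonempty intersection of cells is a cell.

**Lemma 1** *Let $\ell\in\{3,4\}$ and let $Y_1,\dots,Y_\ell$ be cells. Assume that $Y_j\cap Y_{j+1}\neq\emptyset$ for $j<\ell$, and $Y_{j-1}\cap Y_j\cap Y_{j+1}=\emptyset$ for $1<j<\ell$. Then $Y_1\cap Y_\ell=\emptyset$.*

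*Proof* Say $Y_j$ is a coset of $\Gamma_{B_j}$. Let $E_j$ be the $\mathbb F_p$-space with basis $[z]_j$ ($z\in Y_j$). All operators act on $E_1\oplus\dots\oplus E_\ell$ from the right.

For $t\in\Omega$, let $\pi(t)$ send $[z]_j$ to $[zt]_j$ if $t\in B_j$, and fix it otherwise. For $j<\ell$, let $\theta_j$ send $[z]_j$ to $[z]_{j+1}$ when $z\in Y_j\cap Y_{j+1}$, and kill all other basis vectors. By assumption all products $\theta_i\theta_j$ vanish. Hence the operators $1+\theta_j$ commute and have inverses $1-\theta_j$. Define a representation $\sigma$ of $F_\Omega$ by
$$\sigma(t):=U_t\,\pi(t)\,U_t^{-1},\qquad U_t:=\prod_{j<\ell:\ t\in B_{j+1}}(1+\theta_j).$$
If $t\in B_j\cap B_{j+1}$, then $\theta_j$ commutes with $\pi(t)$. Setting $\theta_0=\theta_\ell=0$, we obtain:

$(*)$ For $t\in B_j$, the factor $1+\theta_{j-1}$ occurs in $U_t$. The factor $1+\theta_j$, if present, can be omitted without changing $\sigma(t)$.

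We first check that $\sigma$ respects (2). Fix $B\ne\emptyset$ and set $J=\{j\mid B\subseteq B_j\}$. By $(*)$, after one conjugation, the restriction of $\sigma$ to $F_B$ involves neither $\theta_{j-1}$ nor $\theta_j$ for $j\in J$. Each $E_j$ with $j\in J$ then splits off, with the action $\pi$, which respects (2).

On the sum of the other $E_j$, the action is block triangular. Its diagonal blocks factor through the groups $\Gamma_{B\cap B_j}$, where $|B\cap B_j|\le|B|-1$. So $\Phi^{2|B|-2}(F_B)$ acts there by elements of $1+\mathfrak n$, where $\mathfrak n$ is the algebra of strictly block triangular operators. Since $\Phi(1+\mathfrak n^i)\subseteq1+\mathfrak n^{2i}$ and $\mathfrak n^4=0$, the group $\Phi^{2|B|}(F_B)$ acts trivially. Thus $\sigma$ is a representation of $\Gamma$.

Suppose now that $z_0=z_\ell\in Y_1\cap Y_\ell$. Choose $z_j\in Y_j\cap Y_{j+1}$ for $0<j<\ell$, and set
$$h_j=z_{j-1}^{-1}z_j\in\Gamma_{B_j},\qquad \xi_j=[z_0]_1\,\sigma(h_1\cdots h_j).$$
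For $j<\ell$, let $M_j$ be spanned by $E_1,\dots,E_{j-1}$ and the vectors $[z]_j$ with $z\notin Y_{j+1}$. We claim that $\xi_j\in[z_j]_j+M_j$ for $j<\ell$. For $j=1$, property $(*)$ gives $\xi_1=[z_1]_1$.

Let $2\le j\le\ell$. On $\Gamma_{B_j}$ we have $\sigma=(1+\theta_{j-1})\sigma'(1-\theta_{j-1})$, where $\sigma'$ involves neither $\theta_{j-1}$ nor $\theta_j$. The representation $\sigma'$ agrees with $\pi$ on $E_{j-1}\oplus E_j$. It also preserves $M_{j-1}$: the letters of $B_j$ preserve membership in $Y_j$, and the image of $\theta_{j-2}$ lies in $M_{j-1}$. As $\theta_{j-1}$ kills $M_{j-1}$, the operator $\sigma(h_j)$ preserves $M_{j-1}$. Moreover,
$$[z_{j-1}]_{j-1}\,\sigma(h_j)=[z']_{j-1}-[z']_j+[z_j]_j\quad\text{for some }z'\in Y_{j-1}\cap Y_j.\tag{3}$$
If $j<\ell$, then $z'\notin Y_{j+1}$, which proves the claim.

For $j=\ell$, relation (3) shows that the $E_\ell$-component of $\xi_\ell$ is $[z_0]_\ell-[z']_\ell$. This component vanishes, because $h_1\cdots h_\ell=1$. Hence $z_0\in Y_{\ell-1}$. For $\ell=3$ this contradicts the assumption. For $\ell=4$ it contradicts the case $\ell=3$. □

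By Lemma 1, three pairwise intersecting cells have a common element. Replacing two cells by their intersection and using induction, we see that *any pairwise intersecting family of cells has a common element*.

### 3.2 The graph $G_r$

Let $\mathcal E$ be the family of $2r$-subsets of $[3r]=\{1,\dots,3r\}$. The square inclusion matrix between $\mathcal E$ and the $r$-subsets of $[3r]$ is nonsingular [13]. Choose a prime $p$ not dividing its determinant. Construct $\Gamma$ from $\Omega=\mathcal E\times\mathcal E$, and set
$$B_v=\{(e,e')\in\Omega\mid v\in e\cap e'\}\qquad(v\in[3r]).$$

Let $\chi_e$ be the unit vectors of $\mathbb F_p^{\mathcal E}$. The rule $(e,e')\mapsto\chi_{e'}-\chi_e$ defines a homomorphism $\partial:\Gamma\to\mathbb F_p^{\mathcal E}$. Fix $e_0\in\mathcal E$ and set $\lambda(\gamma)=\chi_{e_0}+\partial\gamma$. The coordinates of $\lambda(\gamma)$ sum to $1$, so $\lambda(\gamma)\ne0$. Each set $Z_e=\lambda^{-1}(\chi_e)$ is a coset of $\ker\partial$. Let $Z=\bigcup_eZ_e$ and, for $\gamma\in Z_e$, define
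$$S_\gamma:=\{(v,\gamma\Gamma_{B_v})\mid v\in e\}.$$
The graph $G_r$ has node set $\bigcup_{\gamma\in Z}S_\gamma$, and two nodes are adjacent when their cells are disjoint.

**Lemma 2** *The graph $G_r$ is $2K_2$-free, and $\alpha(G_r)=2r$.*

*Proof* An induced $2K_2$ would give cells $Y_1,\dots,Y_4$ that meet cyclically, with $Y_1\cap Y_3=Y_2\cap Y_4=\emptyset$. Lemma 1 excludes this.

Each $S_\gamma$ is stable and has $2r$ nodes. Conversely, the cells of a stable set have a common element $\gamma$, and its nodes have distinct first coordinates. For each such coordinate $v$, the vector $\lambda(\gamma)$ is supported on $\{e\mid v\in e\}$. So any $e$ in the support of $\lambda(\gamma)$ contains all these coordinates. □

Let $\mathcal F$ be the family of $r$-subsets of the sets $S_\gamma$. Let $N$ be the $Z\times\mathcal F$ matrix with $N_{\gamma T}=1$ if $T\subseteq S_\gamma$, and $0$ otherwise.

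**Lemma 3** *The columns of $N$ are linearly independent over $\mathbb R$.*

*Proof* It suffices to prove this over $\mathbb F_p$. The $p$-group $\ker\partial$ acts on $Z$ and $\mathcal F$ by left multiplication and preserves $N$.

Suppose that $T,T'\in\mathcal F$ have the same set $I$ of first coordinates. Say $T\subseteq S_\gamma$ and $T'\subseteq S_{\gamma'}$, with $\gamma\in Z_e$ and $\gamma'\in Z_{e'}$. The letter $t=(e,e')$ lies in $B_v$ for all $v\in I$. Hence $\gamma t\in Z_{e'}$ and $T\subseteq S_{\gamma t}$, so $\gamma'(\gamma t)^{-1}\in\ker\partial$ maps $T$ to $T'$. The orbits on $\mathcal F$ therefore correspond to the $r$-subsets of $[3r]$.

A finite $p$-group acting linearly on a nonzero $\mathbb F_p$-space fixes a nonzero vector. A nonzero fixed vector of $\ker N$ would give a nonzero kernel vector of the inclusion matrix, contrary to the choice of $p$. □

We now average the standard knapsack functional over the sets $S_\gamma$, as is done for cliques of random graphs in [26]. Let $\nu(T)$ be the fraction of $\gamma\in Z$ with $T\subseteq S_\gamma$. For real $\kappa\ge2r$ and stable $T$, set
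$$L_\kappa(x^T):=\nu(T)\binom{\kappa}{|T|}\Big/\binom{2r}{|T|}.$$
Let $f=\sum_ix_i-\kappa$. Since $\sum_{i\notin T}\nu(T\cup\{i\})=(2r-|T|)\nu(T)$, we have
$$L_\kappa(fq)=0\qquad\text{whenever }\deg q\le2r-1.\tag{4}$$

Let $\deg q\le r$. Using $(\kappa-|T|)x^T=\sum_{i\notin T}x^{T\cup\{i\}}-fx^T$ repeatedly, we can write $q=q'+fq''$. Here $q'$ is a combination of monomials $x^T$ with $|T|=r$, and $\deg q''\le r-1$. By (4), $L_\kappa(q^2)=L_\kappa(q'^2)$, and the monomials with $T\notin\mathcal F$ contribute nothing. So $L_\kappa$ has order $r$ as soon as
$$\big(L_\kappa(x^Tx^{T'})\big)_{T,T'\in\mathcal F}\succeq0 .$$
At $\kappa=2r$ this matrix is $N^TN/|Z|$, which is positive definite by Lemma 3. It remains so for some $\kappa>2r$. Hence $\mathrm{las}_r(G_r)\ge\kappa>\alpha(G_r)$.

### 3.3 The equivalences and the proof of Corollary 1

We show by induction on $s$ that $\mathcal K_{s+1}=\mathrm{STAB}(G)$ for all $(P_4+sK_1)$-free graphs $G$. The argument is that of [24]. For $s=0$, the graph is perfect. For $s\ge1$, each $G\setminus i^\perp$ is $(P_4+(s-1)K_1)$-free. So for $y\in\mathcal K_{s+1}$ and $w\ge0$,
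$$w^Ty^{(i)}\le w_i+\alpha_w(V\setminus i^\perp)\le\alpha_w(V),$$
and (1) gives $w^Ty\le\alpha_w(V)$. Thus (i) implies (ii). The implications (ii)⇒(iii)⇒(iv) follow from Sect. 2.1.

Assume (iv). By Sect. 3.2, $H$ has no induced $2K_2$. By Theorem 2(ii), proved independently in Sect. 5.2, $H$ is a forest. For odd $m$, Grigoriev's lower bound for the parity principle [14] gives a normalized functional of order $\Omega(m)$ on the line graph of $K_m$ with objective value $m/2$. This graph is claw-free and has stability number $(m-1)/2$, so $H$ has no induced claw. Thus $H$ is a union of paths. At most one of them has an edge, and that one has at most four nodes. This is (i), and Theorem 1 is proved.

For Corollary 1, take lexicographic powers of $G_r$. Given functionals $L,L'$ of order $r$ for two graphs, substitute $x_{(i,j)}\mapsto x_i\otimes x_j$ and apply $L\otimes L'$. This gives a functional of order $r$ for their lexicographic product. So the $m$-th power of $G_r$ has $\mathrm{las}_r\ge\kappa^m$, while its stability number is $(2r)^m$. It is $P_5$-free, because $G_r$ is $P_5$-free and $P_5$ has no nontrivial homogeneous set. Placing a fixed circuit for $G_r$ at each inner node of a complete $|V(G_r)|$-ary tree gives a circuit of linear size. □

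## 4 Proof of Theorem 4

### 4.1 Passing through an extended strip decomposition

Optimal stable sets of the particles can be combined by a matching computation [9]. The next lemma shows that Lasserre's hierarchy imitates this at an *additive* cost in the level.

**Lemma 4** *Let $G[W]$ have an extended strip decomposition, and let $u,w\in\mathbb R_+^V$. Assume that*
$$\sum_{i\in U}u_iy_i\le\alpha_w(U)\tag{5}$$
*for all $y\in\mathrm{LAS}_r(G)$ and all subsets $U$ of particles. Then, for some $d=O(\epsilon^{-2})$ depending only on $\epsilon$,*
$$\sum_{i\in W}u_iy_i\le(1+\epsilon)\,\alpha_w(W)\qquad\text{for all }y\in\mathrm{LAS}_{r+d}(G).$$

We use Edmonds' theorem [10]: a nonnegative vector on the edges of a graph is a convex combination of matchings if and only if its sum is at most $1$ at each node and at most $(|T|-1)/2$ inside each odd node set $T$.

*Proof* **Selections.** A *selection* $\phi$ assigns to each node of $D$ either an incident edge or the symbol $*$. The following particles are *active* under $\phi$:

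- $P_a$, if $\phi(a)=*$;
- $P_e^B$, where $B$ is the set of ends of $e$ that select $e$;
- $P_{abc}$, if no edge of the triangle is selected by both its ends.

A node of $\eta(e,a)$ lies in an active particle only if $\phi(a)=e$. It follows from the definitions that the active particles are pairwise anticomplete. Hence
$$\sum_{P\text{ active}}\alpha_w(P)\le\alpha_w(W).\tag{6}$$

Form $\hat D$ from $D$ by adding, for each edge $e=ab$, a node $\hat e$ adjacent to $a$ and $b$. To each edge $f$ of $\hat D$ attach a particle $P(f)$ and a subset $U_f\subseteq P(f)$:
$$P(ab)=P_e^{ab},\quad U_{ab}=\eta(e,a)\cap\eta(e,b);\qquad P(a\hat e)=P_e^a,\quad U_{a\hat e}=\eta(e,a)\setminus\eta(e,b).$$
Selections correspond bijectively to matchings of $\hat D$, the matching being $\{f\mid P(f)\text{ active}\}$. Each remaining particle $P$ is active exactly when the matching avoids a set $F_P$ of pairwise intersecting edges. This set is the star at $a$ for $P_a$, the triangle $ab\hat e$ for $P_e^\emptyset$, and the triangle $abc$ for $P_{abc}$.

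**Polynomials that imitate a selection.** Set $\omega_f=\alpha_w(U_f)$ and, for $e=ab$,
$$t_f=\frac1{4\omega_f}\sum_{i\in U_f}u_ix_i,\qquad s_{a,e}=t_{ab}+t_{a\hat e},\qquad s_a=\sum_{e\ni a}s_{a,e}.$$
If $\omega_f=0$, then $u$ vanishes on $U_f$ by (5), and we put $t_f=0$. By (5), $s_{a,e}\le1/2$ on $\mathrm{LAS}_r(G)$. Also $s_{a,e}s_{a,e'}=0$ in $R_G$ for $e\ne e'$. Any normalized functional $L$ of order $r+1$ therefore satisfies
$$L(s_a)^2\le L(s_a^2)=\sum_eL(s_{a,e}^2)\le\tfrac12L(s_a).$$
So $s_a\le1/2$ on $\mathrm{LAS}_{r+1}(G)$.

Write $q\preceq q'$ if $q'-q$ is a sum of terms $\sigma\ell$, where $\sigma$ is a sum of squares and $\ell$ is an affine function that is nonnegative on $\mathrm{LAS}_{r+1}(G)$. This relation is preserved by addition and by multiplication with sums of squares. A univariate polynomial $\psi$ that is nonnegative on $[0,1/2]$ has the form $\sigma_0(s)+\sigma_1(s)s(1/2-s)$, with sums of squares of degree at most $\deg\psi+1$. Hence
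$$\psi(s)\succeq0\tag{7}$$
for any linear form $s$ with nonnegative coefficients that is at most $1/2$ on $\mathrm{LAS}_{r+1}(G)$.

Fix an integer $k\ge2$. Set $\delta=k4^{-k}$ and $h(s)=\sum_{j=0}^{k-1}(1-s)^{2j}$, and define
$$q_{a,*}=(1-s_a)^{2k},\qquad q_{a,e}=s_{a,e}\,(2-s_a+s_a^{2k})\,h(s_a).$$
These are sums of squares of degree $O(k)$, since $2-s+s^{2k}\ge0$ on $\mathbb R$. Their sum is $Z_a:=1+s_a^{2k+1}h(s_a)$, and (7) gives
$$1\preceq Z_a\preceq1+\delta.\tag{8}$$
Products of the $Z_a$ are estimated by applying (8) to one factor at a time.

Every relation $\preceq$ below has a certificate with sums of squares of degree $O(k^2)$. We choose $d=O(k^2)$ large enough and fix a normalized $L$ of order $r+d$. Then $L$ respects all these relations.

To an event determined by the selections at a node set $B\subseteq V(D)$, associate the sum of $\prod_{a\in B}q_{a,\phi(a)}$ over the selections on $B$ in that event. Adding a node $c$ to $B$ multiplies this polynomial by $Z_c$. Let $Q_P$ be the polynomial of the event that $P$ is active, where $B$ is the node, edge or triangle of $D$ indexing $P$. Set $\lambda_P=L(Q_P)\ge0$ and $\lambda_f=\lambda_{P(f)}$.

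**Rounding to a matching.** For a particle $P$ not of the form $P(f)$, we have
$$\lambda_P+\sum_{f\in F_P}\lambda_f\le(1+\delta)^3.\tag{9}$$
If $F_P$ is a triangle, this holds because the events involved partition the selections on at most three nodes. If $F_P$ is the star at $a$, the polynomials add up to $q_{a,*}+\sum_{e=ab}q_{a,e}Z_b\preceq(1+\delta)^2$. In particular, $(\lambda_f)$ has sum at most $(1+\delta)^3$ at each node of $\hat D$.

Set $\gamma=(1+\delta)^{2k}(1+1/k)$, and let $T\subseteq V(\hat D)$ be odd. We claim that
$$\sum_{f\subseteq T}\lambda_f\le\gamma\,(|T|-1)/2.$$
For $|T|>k$ this follows from the bounds at the nodes. For $|T|\le k$, the relevant events depend on a common set $B$ of at most $2k$ nodes, and at most $(|T|-1)/2$ of them occur together. So $\sum_{f\subseteq T}Q_{P(f)}\preceq\frac{|T|-1}{2}\prod_{a\in B}Z_a$, and (8) gives the claim.

By Edmonds' theorem, some random matching contains each $f$ with probability $\lambda_f/\gamma$. By (9), every particle $P$ is then active with probability at least $\lambda_P/\gamma$. Using (5) and (6), we get
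$$\sum_P\sum_{i\in P}u_iL(Q_Px_i)\le\sum_P\lambda_P\,\alpha_w(P)\le\gamma\,\alpha_w(W).\tag{10}$$

**The weight missed by the particles.** For each $i\in W$,
$$x_i\preceq(1+\delta)\Big(\sum_{P\ni i}Q_P+\sum_{(e,a):\ i\in\eta(e,a)}q_{a,*}\Big)x_i.\tag{11}$$
There are three cases.

- If $i\in\eta(a)$, the first sum is $q_{a,*}+\sum_{e=ab}q_{a,e}Z_b\succeq Z_a\succeq1$.
- If $i\in\eta(abc)$, the activation events of the four particles containing $i$ partition the selections on $\{a,b,c\}$. So $1\preceq Z_aZ_bZ_c\preceq(1+\delta)\sum_{P\ni i}Q_P$.
- If $i\in\eta(e)$ with $e=ab$, expand $Z_aZ_bx_i\succeq x_i$. A term is missing from $\sum_{P\ni i}Q_Px_i$ only if some end, say $a$, has $i\in\eta(e,a)$ and does not select $e$. As $x_iq_{a,e'}=0$ for the other edges $e'$ at $a$, these terms add up to $q_{a,*}Z_bx_i\preceq(1+\delta)q_{a,*}x_i$.

Multiplying (11) by $u_i$, summing, and using (10), we obtain
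$$\sum_{i\in W}u_iL(x_i)\le(1+\delta)\Big(\gamma\,\alpha_w(W)+4\sum_{a\in V(D)}\sum_{f\ni a}\omega_f\,L(q_{a,*}t_f)\Big).\tag{12}$$

For $f\ni a$ we have $(1-t_f)^2-(1-s_a)^2=(s_a-t_f)(2-s_a-t_f)\succeq0$. Factoring the difference of $k$-th powers gives $q_{a,*}t_f\preceq\psi(t_f)$, where $\psi(t)=t(1-t)^{2k}$. Note that $\psi\le1/(2k)$ on $[0,1]$. Put $m_f=L(\psi(t_f))\ge0$.

The edges at any node of $\hat D$ split into two classes, within each of which distinct forms $t_f$ have product zero. At $a\in V(D)$ these are the old and the new edges, and at $\hat e$ they are singletons. For each class, (7) gives $\sum_f\psi(t_f)=\psi(\sum_ft_f)\preceq1/(2k)$. So $(km_f)$ has sum at most $1$ at each node, and $(\frac23km_f)$ satisfies Edmonds' conditions. By (6),
$$\sum_f\omega_fm_f\le\frac3{2k}\,\alpha_w(W).$$
Each $f$ occurs at most twice in (12). The right-hand side of (12) is therefore at most
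$$(1+\delta)(\gamma+12/k)\,\alpha_w(W)=(1+O(1/k))\,\alpha_w(W).$$
Choosing $k=O(1/\epsilon)$ completes the proof. □

### 4.2 A potential for the integrality ratio

Fix $0<\tau\le1/2$, and let $\|\cdot\|$ be the norm with exponent $1/(1-\tau)$. Define
$$g_r:=\max\{\|(w_iy_i)_{i\in V}\|\mid y\in\mathcal K_r,\ w\ge0,\ \alpha_w(V)=1\}.$$
This sequence is nonincreasing, and
$$1\le g_r\le\rho(\mathcal K_r)\le n^\tau g_r.\tag{13}$$
Let $(w,y)$ attain $g_r$, and set
$$\mu_i=(w_iy_i/g_r)^{1/(1-\tau)},\qquad u_i=\mu_i^\tau w_i.$$
Then $\mu$ is a probability vector and $u_iy_i=g_r\mu_i$. For any level $s$, any $y'\in\mathcal K_s$ and any $U\subseteq V$, Hölder's inequality and the definition of $g_s$ give
$$\sum_{i\in U}u_iy_i'\le\mu(U)^\tau\,\|(w_iy'_i)_{i\in U}\|\le\mu(U)^\tau g_s\,\alpha_w(U).\tag{14}$$

**Lemma 5** *If $r\ge2$ and $g_r\ge2^\tau$, then $g_r\le e^{-\tau\beta(\mu)/2}g_{r-1}$.*

*Proof* By (1), $g_r\le\sum_{i:\,\mu_i>0}\mu_i\,u^Ty^{(i)}$. Since $\alpha_w(V\setminus i^\perp)\le1-w_i$, inequality (14) gives
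$$u^Ty^{(i)}\le w_i+(1-w_i)(1-\mu(i^\perp))^\tau g_{r-1}\le\big(1-\tfrac12\mu(i^\perp)\big)^\tau g_{r-1}.$$
The last step holds because the middle expression is a convex combination of two numbers, each at most the right-hand side. By concavity, $g_r\le(1-\beta(\mu)/2)^\tau g_{r-1}$. □

Let $d=O(\tau^{-2})$ be given by Lemma 4 for the accuracy $\tau/10$.

**Lemma 6** *If $G$ is $C$-separable, then $\beta(\mu)>(\tau/(10C))^2$. If $G$ is $C$-decomposable, $\mathcal K_r=\mathrm{LAS}_r(G)$ and $r>d$, then either this inequality holds or $g_r\le e^{-\tau/20}g_{r-d}$.*

*Proof* Suppose that $\beta(\mu)\le(\tau/(10C))^2$, and take $X$ from Definition 1. Then
$$\sum_{i\notin X}u_iy_i\ge(1-\tau/10)g_r.$$
In the separable case, sum (14) over the components of $G\setminus X$, with $y'=y$. The left-hand side is then at most $(3/4)^\tau g_r\le(1-\tau/4)g_r$, a contradiction.

In the decomposable case, (14) shows that (5) holds at level $r-d$, with $w$ replaced by $(3/4)^\tau g_{r-d}\,w$. Lemma 4 gives
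$$(1-\tau/10)g_r\le(1+\tau/10)(1-\tau/4)g_{r-d},$$
and hence $g_r\le(1-\tau/20)g_{r-d}$. □

We can now prove Theorem 4. Set $\zeta=\min\{\tau^3/(200C^2),\ \tau/(20d)\}=\Omega(\tau^3/C^2)$. By Lemmas 5 and 6, whenever $r>d$ and $g_r>2^\tau$, we have $g_r\le e^{-j\zeta}g_{r-j}$ for some $j\in\{1,d\}$.

Assume that $\rho(\mathcal K_{r_0})\le(2n)^{2\tau}$. If $r>r_0+d$ and $g_r>2^\tau$, iteration gives
$$1<g_r\le e^{-\zeta(r-r_0-d)}(2n)^{2\tau}.$$
So after $O(C^2\tau^{-2}\log n)$ further levels we have $g_r\le2^\tau$, and then $\rho(\mathcal K_r)\le(2n)^\tau$ by (13).

Start from $\rho(\mathcal K_1)\le n$ and apply this for $\tau=1/2,1/4,\dots$, until $(2n)^\tau\le1+\epsilon$. The final $\tau$ is $\Omega(\epsilon/\log n)$. The numbers of levels used are bounded by a geometric series with sum $O(C^2\epsilon^{-2}\log^3n)$. □

## 5 Proofs of Theorems 2 and 3

Given a probability vector $\mu$ and $\theta>0$, write $\beta=\beta(\mu)$ and $U_\theta=\{i\mid\mu(i^\perp)\le\theta\}$. Markov's inequality gives
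$$\mu(V\setminus U_\theta)\le\beta/\theta.\tag{15}$$

### 5.1 Excluding a tripod forest

We use a theorem of Bourneuf, Masaříková, Nadara and Pilipczuk [8, Theorem 3]: *every $S_{t,t,t}$-free graph $G'$ with nonnegative integer node weights has a set $S$ of at most $3t+11$ nodes such that $G'\setminus S^\perp$ has an extended strip decomposition in which each particle carries at most half of the total weight.*

Let $G$ be $H$-free, where $H$ is a tripod forest with at most $h$ nodes. Take a maximal family of pairwise anticomplete induced copies of $S_{h,h,h}$ in $G[U_\theta]$, and let $S_0$ be its union. The family has fewer than $h$ members, and $G[U_\theta\setminus S_0^\perp]$ is $S_{h,h,h}$-free.

Apply the cited theorem to this graph, with weights proportional to a sufficiently close rational approximation of $\mu$. We obtain a set $S\subseteq U_\theta$ such that, for
$$X=(V\setminus U_\theta)\cup(S_0\cup S)^\perp,$$
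the graph $G\setminus X$ has an extended strip decomposition with particles of measure at most $3/4$. Since $|S_0\cup S|\le(h-1)(3h+1)+3h+11\le14h^2$, relation (15) gives
$$\mu(X)\le\beta/\theta+14h^2\theta.$$
For $\theta=\sqrt\beta/(4h)$, this is at most $8h\sqrt\beta$. So $G$ is $8h$-decomposable, and Theorem 2(i) follows from Theorem 4.

### 5.2 The remaining classes

Here we combine a known lower bound with the classical subdivision argument [1]. Consider a random system of $m=\Delta N$ linear equations over $\mathbb F_2$ in $N$ variables, each involving three variables, where $\Delta$ is a large constant. By Grigoriev [14] and Schoenebeck [29], the following holds with probability $1-o(1)$. No assignment satisfies more than $3m/4$ equations. Yet some normalized functional of order $\Omega(N)$ on the Boolean cube gives value $1$ to the indicator of every equation.

The expected number of pairs of equations sharing a variable is $O(m)$. Hence we may fix such a system with $O(m)$ such pairs.

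Form a graph whose nodes are the pairs consisting of an equation and a satisfying assignment of its three variables. Join two nodes when their assignments conflict. This graph has $4m$ nodes, $O(m)$ edges, and stability number at most $3m/4$. Substituting the cubic indicators of the assignments gives a functional of order $\Omega(m)$ with objective value $m$.

To *split* a node $v$, replace it by a path $v'zv''$ and distribute its edges between $v'$ and $v''$. This raises the stability number by exactly one. The substitution $x_{v'}=x_{v''}=x_v$, $x_z=1-x_v$ preserves the order of the functional and raises its value by one.

With $O(m)$ splittings we make all degrees at most three. With $O(hm)$ more we subdivide every edge $2h$ times. Every induced subgraph on at most $h$ nodes is now a tripod forest, so the graph belongs to $\mathcal G$. If $s=O(hm)$ is the number of splittings, then $n=4m+2s$ and $\alpha\le3m/4+s$, while the functional has value $m+s$. This proves Theorem 2(ii).

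### 5.3 Tropical circuits

Theorem 3(i) follows from Theorem 4 and the next lemma. The lemma is a weighted counterpart of Korhonen's lower bound [19], whose strategy we follow.

**Lemma 7** *If $G$ has a tropical circuit of size $M$, then $G$ is $2\sqrt{\log_2(2M)}$-separable.*

*Proof* If some $\mu_i>3/4$, take $X=V$. Assume otherwise, and assume that every gate has a path to the output.

A *parse tree* of a gate keeps both children of each sum and one child of each maximum. Its *term* is the sum of its leaves, and the gate computes the maximum of its terms. Testing weights supported on a node or an edge shows that every output term is the weight of a stable set. Testing incidence vectors shows that every stable set lies in the support of an output term.

Let $A_g$ be the set of nodes occurring in terms of the gate $g$, and let $B_g=V\setminus A_g^\perp$. If $g$ occurs in a parse tree of the output, its subtree can be replaced by any parse tree of $g$. So the rest of the term is supported in $B_g$. For the same reason, if $g=g_1+g_2$, then $A_{g_1}$ and $A_{g_2}$ are anticomplete.

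Call $g$ *big* if $\mu(A_g)>3/4$. The output is big and the inputs are not. Each parse tree of the output therefore contains a big gate $g$ whose children in that tree are not big. Its term is supported in the union of $B_g$ and the sets $A_{g'}$ of these children. These two or three sets are pairwise anticomplete and have measure at most $3/4$.

Taking complements of these unions gives a family $\mathcal X$ of at most $2M$ sets. Every stable set avoids a member of $\mathcal X$, and deleting any member leaves components of measure at most $3/4$.

We claim that each $U\subseteq U_\theta$ has a random stable subset $S$ with
$$\Pr(S\cap X=\emptyset)\le2^{-\mu(X\cap U)/\theta}\qquad\text{for all }X\subseteq V.\tag{16}$$
This is trivial if $\mu(U)=0$. Otherwise choose $v\in U$ with probability $\mu_v/\mu(U)$, and add it to the random set obtained by induction for $U\setminus v^\perp$. Put $m=\mu(X\cap U)$ and $m_v=\mu(X\cap U\cap v^\perp)$. Then $m_v\le\theta$ and $\sum_{v\in U}\mu_vm_v\le m\theta$. Since $2^z\le1+z$ on $[0,1]$,
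$$\Pr(S\cap X=\emptyset)\le2^{-m/\theta}\sum_{v\in U\setminus X}\frac{\mu_v}{\mu(U)}\Big(1+\frac{m_v}\theta\Big)\le2^{-m/\theta}.$$
This proves (16).

Take $U=U_\theta$. Some $X\in\mathcal X$ is avoided with probability at least $1/(2M)$. By (15) and (16),
$$\mu(X)\le\beta/\theta+\theta\log_2(2M).$$
Now choose $\theta=\sqrt{\beta/\log_2(2M)}$. □

### 5.4 Excluding an induced minor

Korhonen and Lokshtanov [20, Theorem 1.1] proved the following: *for each graph $H'$ there is a constant $c$ such that any graph with $N\ge 2$ nodes, $m$ edges and no induced minor $H'$ has a set of at most $c\sqrt m$ nodes whose deletion leaves components with at most $2N/3$ nodes.* We take for $H'$ the graph obtained by subdividing each edge of $H$ once, and assume $c\ge1$.

Let $G$ have no induced minor $H$. First let $\mu$ be rational, with $N\mu$ integral and $N\geq2$. Form $G'$ by replacing each node $i$ by a clique of size $N\mu_i$, with the cliques of adjacent nodes completely joined. Then $G'$ has at most $N^2\beta$ edges.

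The graph $G'$ has no induced minor $H'$. Otherwise, project the branch sets to connected sets $B_a\subseteq V$. Nonadjacent nodes of $H'$ give anticomplete sets, and adjacent nodes give sets with connected union. For each edge $ab$ of $H$ with subdividing node $s$, take a shortest path from $B_a$ to $B_b$ inside $B_a\cup B_s\cup B_b$. Adding the interior of each such path to $B_a$ exhibits $H$ as an induced minor of $G$.

Take a separator of $G'$ of size at most $cN\sqrt\beta$. Let $X$ consist of the nodes of $G$ whose whole clique lies in it, including those with empty cliques. Then $\mu(X)\le c\sqrt\beta$. The surviving copies of a component of $G\setminus X$ form a connected set, so that component has measure at most $2/3+c\sqrt\beta$. This is at most $3/4$ if $12c\sqrt\beta\le1$. Otherwise we take $X=V$.

As there are finitely many sets $X$, the conclusion extends to all $\mu$ by taking limits. So $G$ is $12c$-separable, and Theorem 3(ii) follows from Theorem 4. □

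## 6 Concluding remarks

### 6.1 The copositive hierarchy

Theorem 4 of [16] implies $\mathrm{las}_{r+2}(G)\le\vartheta^{(r)}(G)$ for the bounds of de Klerk and Pasechnik. One of the two extra levels absorbs the nonnegativity constraints used there. Our lower bounds are all unweighted, so they transfer to $\vartheta^{(r)}$. In particular, a fixed level of the copositive hierarchy can be exact on all $H$-free graphs only if $H$ is an induced subgraph of some $P_4+sK_1$.

### 6.2 Open questions

The graphs $G_r$ are very large, and their gap comes from a perturbation argument. We do not know how fast the level needed for exactness grows with $n$ on $2K_2$-free graphs, or whether a fixed level has bounded integrality ratio on them.

Corollary 1 shows that the dependence on $n$ in Theorems 2 and 3 cannot be removed in general, but we do not claim that the exponent of $\log n$ is optimal. Finally, Lemma 4 uses moments of high degree, and we do not know whether Theorem 2(i) holds for the Lovász–Schrijver hierarchy.

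## References

1. Alekseev, V.E.: The effect of local constraints on the complexity of determination of the graph independence number. In: Combinatorial-Algebraic Methods in Applied Mathematics, pp. 3–13 (1982)
2. Arzhantseva, G., Bridson, M.R., Januszkiewicz, T., Leary, I.J., Minasyan, A., Świątkowski, J.: Infinite groups with fixed point properties. Geom. Topol. **13**, 1229–1263 (2009)
3. Au, Y.H., Tunçel, L.: Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator. arXiv:2501.07413
4. Baek, J., Vargas, L.F.: Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010
5. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: Proc. FOCS (2011)
6. Bienstock, D., Ozbay, N.: Tree-width and the Sherali–Adams operator. Discrete Optim. **1**, 13–21 (2004)
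7. Bonnet, É., Chang, Y.: QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators. arXiv:2610.16025
8. Bourneuf, R., Masaříková, J., Nadara, W., Pilipczuk, M.: Graphs with no long claws: an improved bound for the analog of the Gyárfás' path argument. arXiv:2501.13907
9. Chudnovsky, M., Pilipczuk, M., Pilipczuk, M., Thomassé, S.: Quasi-polynomial time approximation schemes for the Maximum Weight Independent Set Problem in $H$-free graphs. arXiv:1907.04585
10. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
11. Farber, M.: On diameters and radii of bridged graphs. Discrete Math. **73**, 249–260 (1989)
12. Gartland, P., Lokshtanov, D., Masařík, T., Pilipczuk, M., Pilipczuk, M., Rzążewski, P.: Maximum weight independent set in graphs with no long claws in quasi-polynomial time. In: Proc. STOC (2024)
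13. Gottlieb, D.H.: A certain class of incidence matrices. Proc. Am. Math. Soc. **17**, 1233–1237 (1966)
14. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
16. Gvozdenović, N., Laurent, M.: Semidefinite bounds for the stability number of a graph via sums of squares of polynomials. Math. Program. **110**, 145–173 (2007)
17. Januszkiewicz, T., Świątkowski, J.: Simplicial nonpositive curvature. Publ. Math. IHÉS **104**, 1–85 (2006)
18. de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. **12**, 875–892 (2002)
19. Korhonen, T.: Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901
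20. Korhonen, T., Lokshtanov, D.: Induced-minor-free graphs: separator theorem, subexponential algorithms, and improved hardness of recognition. arXiv:2308.04795
21. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. Lecture Notes in Computer Science **2081**, 293–303 (2001)
22. Laurent, M.: A comparison of the Sherali–Adams, Lovász–Schrijver and Lasserre relaxations for 0–1 programming. Math. Oper. Res. **28**, 470–496 (2003)
23. Lokshtanov, D., Panolan, F., Saurabh, S., Xue, J., Zehavi, M.: Vertex deletion on $H$-induced-minor-free graphs: subexponential FPT algorithms and approximation schemes. arXiv:2611.09071
24. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
25. Magen, A., Moharrami, M.: Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. In: Proc. APPROX (2009)
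26. Meka, R., Potechin, A., Wigderson, A.: Sum-of-squares lower bounds for planted clique. In: Proc. STOC (2015)
27. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
28. Otto, M.: Highly acyclic groups, hypergraph covers, and the guarded fragment. J. ACM **59**(1) (2012)
29. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proc. FOCS (2008)
30. Stephen, T., Tunçel, L.: On a representation of the matching polytope via semidefinite liftings. Math. Oper. Res. **24**, 1–7 (1999)
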